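# A SHORT PROOF OF SUPERSTABILITY FOR THE SELF-ORGANIZING CLUSTER PROCESS

Claude

*Autonomous unpublished manuscript*

Finitely many particles lie in a box of dimension at least two. Independent uniform points arrive one at a time, and each draws the nearest particle a fixed fraction of the way toward itself. Burton and Faris proved that two configurations driven by the same points approach each other exponentially fast, after a random lag with an exponential tail. We give a short proof of their theorem. A single sequence of points carries every configuration close to one fixed configuration. It follows that a suitably weighted distance contracts in the mean, and the bound on the lag is then an application of Markov's inequality.

## 1. Introduction

The self-organizing cluster process is a Markov chain in which a finite set of particles adapts to a stream of random inputs. It is the version of Kohonen's algorithm [8] in which no particle has neighbors. It is also known as competitive learning, or online $k$-means, with constant step.

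**DEFINITION 1.** Let $Q\subset\mathbf R^\nu$ be a product of $\nu\ge2$ nondegenerate compact intervals. Fix an integer $l\ge1$ and a number $0<\alpha<1$. A *state* is a set of $l$ points of $Q$, called particles. The *inputs* $\omega_1,\omega_2,\dots$ are independent and uniform on $Q$. The input $\omega_n$ *hits* the particle $x$ of $X_{n-1}$ nearest to it, and $X_n$ is obtained by moving $x$ to $\alpha\omega_n+(1-\alpha)x$.

Ties have probability zero and may be broken by any measurable rule. A particle that moves ends up strictly nearer to the input than every other particle, so particles never merge.

Let two states evolve under the same inputs, and pair the particles of one with those of the other. An input that hits both members of a pair brings them closer. An input that hits members of different pairs may undo all earlier progress. Burton and Faris [2] showed that the first effect wins: the chain is *superstable with exponential rate*. This is their Theorem 2 and our Theorem 1.

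Their proof steers a given pair of states into a good position, by a construction written out for the unit square. It then controls close approaches and hits with auxiliary Bernoulli processes, uses large deviation bounds to locate a possible failure, and restarts after each failure. We know of no other proof of the theorem. Burton and Plaehn [3] proved superstability for one-dimensional Kohonen maps. Bouton and Pagès [1] proved Doeblin recurrence of the multidimensional chain, which concerns its distribution rather than pairs of trajectories. See [4] for a survey. Gelfert and Salcedo [5] give general criteria for exponential synchronization of continuous random maps, but the maps here are discontinuous.

Our proof makes two simplifications. First, the steering is done for step size one, where particles jump to the inputs and there are no errors to track. One sequence of inputs then serves for all initial states, like a reset word for an automaton [10], and compactness transfers it to every step size. The plan of gathering the particles in a corner and then taking them out comes from [2]. So do the devices of dragging a particle along a path and of repeating an input. Second, one inequality in the mean replaces the auxiliary processes, the large deviation bounds and the restarts. Its form, with a truncated distance and a weight, is modeled on the weak Harris theorem of Hairer, Mattingly and Scheutzow [6]. We do not use that theorem, nor any lemma of [2].

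Lemmas 1 and 2 are one-step estimates. Lemma 3 supplies the reset. Lemma 4 combines them to show that the mean distance between two trajectories decays exponentially. Theorem 1 converts this into the pathwise statement, and Theorem 2 provides the invariant measure.

## 2. Superstable chains

After a translation and a dilation we may assume that
$$Q=[0,c_1]\times\cdots\times[0,c_\nu],\qquad |c|=1,$$
where $c=(c_1,\dots,c_\nu)$. Thus $Q$ has diameter one. For $X=\{x_1,\dots,x_l\}$ and $Y=\{y_1,\dots,y_l\}$ define the *distance* and the *separation* by
$$\delta(X,Y)=\min_\pi\max_i|x_i-y_{\pi(i)}|,\qquad d(X)=\min_{i\ne j}|x_i-x_j|,$$
where $\pi$ runs over permutations. If $l=1$, put $d(X)=1$. Then $\delta$ is a metric, $\delta\le1$ and $|d(X)-d(Y)|\le2\delta(X,Y)$.

Throughout, $X_n$ and $Y_n$ are trajectories driven by the same inputs. The following notion is that of [2].

**DEFINITION 2.** The chain is *superstable with exponential rate* if there are constants $\gamma>0$, $b>0$ and $0<\beta<1$ with the following properties.

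(i) For any initial states $X_0,Y_0$ there is a finite random integer $W\ge0$ such that, almost surely, $\delta(X_n,Y_n)\le e^{-\gamma(n-W)}$ for all $n\ge 0$.

(ii) The chain has an invariant probability measure.

(iii) For any initial states, the variable in (i) satisfies $\mathbf P[W=n]\le b\beta^n$ for all $n\ge0$.

## 3. Splitting and crowding

Label the particles of two states. An input causes a *split* if it hits $x_i$ and $y_j$ with $i\ne j$. If there is no split, then one difference $x_i-y_i$ is multiplied by $1-\alpha$ and the others are unchanged.

In this section $\omega$ is uniform on $Q$. We write $C\ge1$ for a constant, depending only on $Q$, $l$ and $\alpha$, that is large enough for both lemmas. The first is the slab lemma. Its estimate is that of Lemma 2 in [2].

**LEMMA 1.** *If $|x_i-y_i|\le\varepsilon$ for all $i$, then $\omega$ causes a split with probability at most $C\varepsilon/d(X)$.*

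PROOF. If $\omega$ hits $x_i$ and $y_j$, then
$$|\omega-x_i|\le|\omega-x_j|\le|\omega-y_j|+\varepsilon\le|\omega-y_i|+\varepsilon\le|\omega-x_i|+2\varepsilon .$$
Distances in $Q$ are at most one, so
$$0\le|\omega-x_j|^2-|\omega-x_i|^2\le4\varepsilon .$$
The middle expression is affine in $\omega$, with gradient $2(x_i-x_j)$. For $i\neq j$ this confines $\omega$ to a slab of width at most $2\varepsilon/d(X)$. Every hyperplane section of $Q$ has $(\nu-1)$-dimensional volume at most one. Sum over the pairs $i\ne j$. $\square$

The crowding lemma controls the factor $1/d(X)$ in this bound.

**LEMMA 2.** *Let $X'$ be the state obtained from $X$ by the input $\omega$. There is a function $\xi\ge0$ such that*
$$\frac1{d(X')}\le\frac1{d(X)}+\xi(X,\omega),\qquad \mathbf E[\xi(X,\omega)]\le C .$$

PROOF. Only distances from the particle that is hit can change, so we may take
$$\xi(X,\omega)=\sum_{i\ne j}|\alpha\omega+(1-\alpha)x_i-x_j|^{-1}.$$
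Each vector in this sum lies in the unit ball and has density at most $\alpha^{-\nu}/\operatorname{vol}(Q)$. Since $\nu\ge2$, the function $|v|^{-1}$ is integrable on that ball. $\square$

## 4. The resetting lemma

The target of the reset is the state
$$Z=\{z_1,\dots,z_l\},\qquad z_k=(1-3^{-k})c .$$

A *word* is a finite sequence $u=(u_1,\dots,u_n)$ of points of $Q$. For $0\le s\le1$, an *$s$-run along $u$* starts from any $l$-tuple of particles in $Q$. At step $k$ it hits a particle $x$ nearest to $u_k$ and moves it to $su_k+(1-s)x$. In a run, particles may coincide and ties may be broken in any way. The formula for $\delta$ still makes sense for such tuples.

**OBSERVATION 1.** There is a word along which every $1$-run hits all the particles and ends at $Z$.

PROOF. We first gather the particles near $c$, which is the only point of $Q$ of norm one. Choose $h<1/(2l)$, the reciprocal of an integer, so small that every $x\in Q$ with $|x|\ge1-2lh$ satisfies $|x-c|<3^{-l}$. Put $r_k=1-2kh$. For $k=1,\dots,l$ in turn, apply the *$k$th sweep*
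$$0,\ hc,\ 2hc,\ \dots,\ r_kc .$$
We claim that after this sweep at least $k$ particles have norm at least $r_k$.

By induction, before the sweep at least $k-1$ particles have norm at least $r_{k-1}$. (For $k=1$ this is vacuous.) The input $0$ hits a particle of least norm. Since $k-1<l$, there are still $k-1$ other particles of norm at least $r_{k-1}$, and we call these *parked*. Each later input of the sweep is at distance $h$ from the particle placed by the preceding input. It is at distance at least $r_{k-1}-r_k=2h$ from every parked particle. So no parked particle is hit, and the last input places one more particle at $r_kc$. This proves the claim.

After the $l$th sweep all particles are at distance less than $3^{-l}$ from $c$. Finish the word with $z_1,\dots,z_l$. When $z_k$ arrives, the particles already placed at $z_1,\dots,z_{k-1}$ are at distance at least $2\cdot3^{-k}$ from it. The others are at distance less than $3^{-k}+3^{-l}\le2\cdot3^{-k}$. So each $z_k$ hits a new particle. $\square$

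Fix $\varepsilon>0$. A run *succeeds* if it hits all the particles and ends at distance less than $\varepsilon$ from $Z$. Call $(s,u)$ a *reset* if every $s$-run along $u$ succeeds.

**OBSERVATION 2.** For each $n$, the resets form an open subset of $[0,1]\times Q^n$.

PROOF. Fix a list of labels $i_1,\dots,i_n$ and move particle $i_k$ at step $k$. All positions are then continuous functions of $(x,s,u)\in Q^l\times[0,1]\times Q^n$, where $x$ is the initial tuple. These moves form a run when finitely many non-strict inequalities between distances hold. The run fails when the list omits a label or the final distance from $Z$ is at least $\varepsilon$. So the triples that give a failed run form a compact set, and its projection to $(s,u)$ is compact. The complement of the set of resets is the union of these projections over the finitely many lists. $\square$

Together the two observations give the resetting lemma.

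**LEMMA 3.** *For every $\varepsilon>0$ there are an integer $N$ and an event $A$ of positive probability, determined by $\omega_1,\dots,\omega_N$, with the following property. On $A$, for every initial state, all particles are hit in the first $N$ steps and $\delta(X_N,Z)<\varepsilon$.*

PROOF. Let $u$ be the word of Observation 1, so that $(1,u)$ is a reset. By Observation 2, $(s,u)$ is a reset for $s=1-(1-\alpha)^m$ with $m$ large.

Form $u'$ by repeating each letter of $u$ exactly $m$ times, and consider an $\alpha$-run along $u'$. The particle hit by the first copy of $u_k$ becomes the only nearest particle and is hit by all $m$ copies, unless it is already at $u_k$, in which case nothing moves. Either way, the $m$ copies have the effect of one step of an $s$-run. Hence $(\alpha,u')$ is a reset.

Let $N$ be the length of $u'$. By Observation 2 again, $(\alpha,w)$ is a reset for all $w$ in a neighborhood of $u'$ in $Q^N$. Take $A$ to be the event that $(\omega_1,\dots,\omega_N)$ lies in this neighborhood. $\square$

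## 5. Mean exponential attraction

The contraction lemma contains the probabilistic part of the argument. Its proof uses Lemma 3 twice, once to shrink all the pairs of two nearby states and once to bring distant states together.

**LEMMA 4.** *There are an integer $M\geq1$ and a constant $0<\theta<1$ such that, for all initial states and all $n\ge0$,*
$$\mathbf E[\delta(X_n,Y_n)]\le\theta^{\lfloor n/M\rfloor}.$$

PROOF. Take $N$ and $A$ from Lemma 3 with $\varepsilon=1$, and let $p=\mathbf P[A]$. Define
$$K=\frac{2CN}{\alpha p},\qquad V(X)=K+\frac1{d(X)},\qquad D(X,Y)=\min\{1,\ 4K\,\delta(X,Y)V(X)\}.$$
Since $K\geq 1$, we have $\delta\le D\le1$. Write $\delta_n,V_n,D_n$ for the values of these functions at $(X_n,Y_n)$.

*Step 1. If $D_0<1$, then $\mathbf E[D_N]\le(1-\alpha p/4)D_0$.*

Here $D_0=4K\delta_0V_0$. Put $\Xi=\sum_{n=1}^N\xi(X_{n-1},\omega_n)$. By Lemma 2,
$$V_n\le V_0+\Xi\quad(0\le n\le N),\qquad \mathbf E[\Xi]\le CN\le\frac{\alpha p}2V_0 .\tag{1}$$

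Label the initial particles so that $\max_i|x_i-y_i|=\delta_0$, and let them keep their labels. Let $S$ be the event of a split in the first $N$ steps. Until the first split, paired particles stay within $\delta_0$ of each other. By Lemma 1 and (1), the first split occurs at a given step $n\le N$ with probability at most $C\delta_0\mathbf E[V_{n-1}]\le2C\delta_0V_0$. Therefore
$$\mathbf P[S]\le2CN\delta_0V_0=\frac{\alpha p}4D_0 .\tag{2}$$

On $A\setminus S$ every pair is hit. So outside $S$ we have $\delta_N\le(1-\alpha\mathbf 1_A)\delta_0$, and (1) gives
$$\mathbf E[\delta_NV_N\mathbf 1_{S^c}]\le\delta_0\,\mathbf E[(1-\alpha\mathbf 1_A)V_0+\Xi]\le\Big(1-\frac{\alpha p}2\Big)\delta_0V_0 .\tag{3}$$
Bound $D_N$ by $1$ on $S$ and by $4K\delta_NV_N$ outside $S$. Then (2) and (3) give the assertion.

*Step 2. There are $M$ and $0<\theta<1$ such that $\mathbf E[D_M]\le\theta D_0$ for all initial states.*

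Choose $\varepsilon>0$ so small that $D(X,Y)\le1/2$ whenever $X$ and $Y$ are both within $\varepsilon$ of $Z$. This is possible because such states satisfy $\delta(X,Y)\le2\varepsilon$ and $d(X)\ge d(Z)-2\varepsilon$. For this $\varepsilon$, Lemma 3 gives a length $N'$ and an event of probability $p'>0$. Put $M=NN'$.

Apply that event to the last $N'$ of the first $M$ inputs. It brings both trajectories within $\varepsilon$ of $Z$, so $\mathbf E[D_M]\le1-p'/2$. This settles the case $D_0=1$.

For the other case, note that $\mathbf E[D_N]\le D_0$ for every pair of initial states: this is Step 1 if $D_0<1$, and it is trivial if $D_0=1$. By the Markov property, $\mathbf E[D_{jN}]$ is nonincreasing in $j$. So if $D_0<1$, then
$$\mathbf E[D_M]\le\mathbf E[D_N]\le(1-\alpha p/4)D_0 .$$
Take $\theta=\max\{1-\alpha p/4,\ 1-p'/2\}$.

*Step 3. Iteration.*

Write $n=jM+r$ with $0\le r<M$. Step 2 and the Markov property give $\mathbf E[\delta_n]\le\mathbf E[D_n]\le\theta^j\,\mathbf E[D_r]\le\theta^j$. $\square$

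## 6. Pathwise exponential attraction

We can now prove the theorem of Burton and Faris.

**THEOREM 1.** *For uniform inputs on a box of dimension $\nu\ge2$, any number $l\geq1$ of particles and any $0<\alpha<1$, the self-organizing cluster process is superstable with exponential rate.*

PROOF. Define $\gamma>0$ by $e^{-2\gamma M}=\theta$. Lemma 4 gives $\mathbf E[\delta_n]\le\theta^{-1}e^{-2\gamma n}$, so by Markov's inequality
$$\mathbf P[\delta_n>e^{-\gamma n}]\le\theta^{-1}e^{-\gamma n}.\tag{4}$$
Let $W$ be the last $n$ with $\delta_n>e^{-\gamma n}$, or $0$ if there is none. By the Borel–Cantelli lemma, $W$ is almost surely finite.

For $n\le W$ we have $\delta_n\le1\le e^{-\gamma(n-W)}$. For $n>W$ we have $\delta_n\le e^{-\gamma n}\le e^{-\gamma(n-W)}$. This proves (i).

By (4), $\mathbf P[W=n]\le\theta^{-1}e^{-\gamma n}$ for $n\ge1$, and the same bound is trivial for $n=0$. This proves (iii), with constants that do not depend on the initial states.

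Property (ii) is contained in Theorem 2 below, whose proof uses only Lemma 3. $\square$

## 7. The invariant measure

We use Doeblin's theorem ([9], Chapter 16). Suppose that a transition kernel $P$ satisfies $P^m(X,\cdot)\ge\kappa\lambda$ for all states $X$, where $m\ge1$, $\kappa>0$ and the probability measure $\lambda$ are fixed. Then $P$ has a unique invariant probability measure, and the law of the chain converges to it exponentially fast in total variation, uniformly in the initial state.

The next result is known from [1]. The resetting lemma gives a quick proof.

**THEOREM 2.** *The process of Definition 1 has a unique invariant probability measure. The law of $X_n$ converges to it exponentially fast in total variation, uniformly in $X_0$.*

PROOF. Choose $0<r\le d(Z)/4$ so that the open balls $B_i=B(z_i,r)$ lie in $Q$. Apply Lemma 3 with $\varepsilon=\alpha r/2$. On $A$, label the particles of $X_N$ so that $|x_i-z_i|<\varepsilon$.

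Condition on the first $N$ inputs, with $A$ occurring, and also on the event that $\omega_{N+i}\in B_i$ for $i=1,\dots,l$. That event is independent of the first $N$ inputs and has a fixed probability $q>0$. An input in $B_i$ is nearer to every point of $B_i$ than to any point of another $B_j$. So $\omega_{N+i}$ hits $x_i$ and leaves it in $B_i$.

The final positions are therefore independent and uniform on balls of radius $\alpha r=2\varepsilon$. The $i$th ball has its center $\alpha z_i+(1-\alpha)x_i$ within $\varepsilon$ of $z_i$, so it contains $B(z_i,\varepsilon)$. Let $\lambda$ be the law of the state formed by independent uniform points of the $l$ balls $B(z_i,\varepsilon)$. Then for every $X_0$,
$$\mathbf P[X_{N+l}\in\cdot\,]\ \ge\ \mathbf P[A]\,q\,2^{-\nu l}\,\lambda ,$$
and Doeblin's theorem applies. $\square$

Since $\delta\le1$, the convergence is also exponentially fast in the Wasserstein metric of $\delta$. This recovers Corollary 2 of [2]. For background on contraction in the mean for iterated random maps, see [7].
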